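# A Short Proof of the Uniform Rate for Functional M-regression with Unknown Scale, Under a Corrected Mixing Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mebsout, Attouch and Fetitah (2020) state a uniform almost complete convergence rate for kernel M-regression with a functional covariate, an unknown scale and strongly mixing data. We show by a counterexample that their mixing condition does not imply this rate. We then give a short, self-contained proof of the same rate under a corrected condition, which links the mixing coefficients to the bandwidth and the entropy and is automatic for independent data. We assume a bounded monotone score, a Lipschitz kernel, a scale estimate confined to a compact subinterval of $(0,\infty)$, and regularity of the conditional laws and of the single and joint small ball probabilities. The proof uses one family of brackets and one concentration step. It needs no preliminary consistency result.

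**Keywords:** M-estimator; Unknown scale; Functional data; Mixing; Bracketing; Almost complete convergence

**MSC 2010 No.:** 62G35, 62G08, 62G20

## 1. Introduction

A kernel M-estimator predicts a scalar response from a curve while limiting the influence of outliers. To be equivariant it must divide the residuals by an estimated scale, so its analysis must be uniform in the scale as well as in the covariate.

For Euclidean covariates, uniform rates for such estimators go back to Boente and Fraiman (1991). For functional covariates and known scale, see Azzedine et al. (2008) in the independent case and Attouch et al. (2012) under strong mixing. Ferraty et al. (2010) expressed uniform rates through the Kolmogorov entropy, and Boente and Vahnovan (2015) treated an unknown scale for independent data. More recently, Matsuoka and Torrent (2026) obtained uniform rates for a local linear estimator under geometric mixing and logarithmic entropy. Our subject is the main result, Theorem 3.3, of Mebsout, Attouch and Fetitah (2020), cited below as MAF. It carries the rate of Boente and Vahnovan over to strongly mixing data.

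That theorem cannot be proved as printed. It is false even if the mixing hypothesis (H10) of MAF, which its statement omits, is granted (Section 4). We prove its conclusion after replacing (H10)(iii) by a summability condition, (A7) below. Our other assumptions follow from those of MAF, read as explained in Remark 3.1. Their consistency hypothesis and their bandwidth conditions (29) and (30) are not needed.

The proof in MAF, modelled on that of Boente and Vahnovan, controls a numerator and a denominator separately and discretizes the covariate, the location and the scale. It distinguishes two types of kernel and three smoothness cases, and it needs consistency in order to linearize the estimating equation. We only determine the *sign* of the unnormalized score at two locations. A single bracket absorbs all discretization errors, and monotonicity then traps the estimator.

The ingredients are classical. The sign argument is due to Huber (1964). Bracketing was used for kernel estimators under absolute regularity by Escanciano (2020), and the covariance splitting is as in Masry (2005). Lemma 3.1 is a variant of the Fuk–Nagaev inequality of Rio (2000, Chapter 6); see Barendse (2023) for a version for maxima under absolute regularity. We prove it by blocking and an exponential martingale in the manner of Freedman (1975). Dedecker and Merlevède (2016) also use martingales in place of coupling.

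Section 2 defines the estimator, Section 3 proves the rate, and Section 4 gives the counterexample.

## 2. Basic definitions and notation

Let $(\mathcal F,d)$ be a semi-metric space with open balls $B(x,r)$, and let $S\subset\mathcal F$ be compact. The pairs $Z_i=(X_i,Y_i)\in\mathcal F\times\mathbb R$ all have the law of $Z=(X,Y)$. As in MAF, stationarity is not assumed.

Given a score $\psi$, a kernel $K$ and a bandwidth $h=h_n$, put $K_x(u)=K(d(x,u)/h)$ and

$$
\Psi(u,t,\sigma)=\mathbb E\Big[\psi\Big(\frac{Y-t}{\sigma}\Big)\,\Big|\,X=u\Big],\qquad
\Lambda_n(x,t,\sigma)=\sum_{i=1}^nK_x(X_i)\,\psi\Big(\frac{Y_i-t}{\sigma}\Big).
$$

The regression function $\theta(x)$ is the zero of $\Psi(x,\cdot,\sigma)$; under (A4) below it is the same for all the scales considered. Given a scale estimator $\hat s$, the estimator $\hat\theta(x)$ is any zero of $\Lambda_n(x,\cdot,\hat s(x))$. Fix $0<T_1<T_2$. We bound all zeros for all scales at once, through

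$$
D_n=\sup\{|t-\theta(x)|:\ x\in S,\ \sigma\in[T_1,T_2],\ \Lambda_n(x,t,\sigma)=0\}.
$$

Set

$$
\phi_x(r)=\mathbb P(X\in B(x,r)),\qquad \phi=\inf_{x\in S}\phi_x(h),\qquad \rho=\frac{\log n}{n},\qquad \Gamma=\log N,
$$

where $N$ is the least number of open balls of radius $\rho$ that cover $S$. Thus $\Gamma$ is the entropy $\Gamma_{S_{\mathcal F}}(\log n/n)$ of MAF.

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, compare their joint law with the product of their marginal laws. The largest difference over rectangles is $\alpha(\mathcal A,\mathcal B)$, and the largest difference over all sets of $\mathcal A\otimes\mathcal B$ is $\beta(\mathcal A,\mathcal B)$. The coefficients $\alpha(k)\le\beta(k)\le1$ are the suprema over $j$ of these quantities for $\mathcal A=\sigma(Z_i:i\le j)$ and $\mathcal B=\sigma(Z_i:i\ge j+k)$. We do not assume that $\beta(k)\to0$.

We write $U_n=O_{a.co.}(r_n)$ if $\sum_n\mathbb P(|U_n|>Ar_n)<\infty$ for some $A$. Probabilities are outer probabilities where necessary. The letters $c$ and $C$ denote positive constants that may change from line to line.

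## 3. Main results

We assume the following, for some $\tau,\gamma>0$ and with constants independent of $x\in S$.

**(A1)** $|\phi_x(r)-\phi_x(r')|\le C|r-r'|$ for $r,r'\in[0,\tau]$.

**(A2)** $K$ is nonnegative, bounded, Lipschitz on $[0,1)$ and zero on $(1,\infty)$. Moreover $\mathbb EK_x(X)\ge c\,\phi_x(h)$ for large $n$.

**(A3)** $\psi$ is odd, bounded, nondecreasing and Lipschitz, and $y\psi'(y)$ is bounded.

**(A4)** For $d(x,u)\le\tau$, $\sigma\in[T_1,T_2]$, $0\le\delta\le\tau$ and both signs,
$$\pm\Psi(u,\theta(x)\pm\delta,\sigma)\le C\,d(x,u)^\gamma-c\,\delta .$$

**(A5)** $h\to0$, $\Gamma/(n\phi)\to0$, and $\Gamma\ge c\log n$ for large $n$.

**(A6)** For some $a\ge2$ we have $\alpha(k)\le Ck^{-a}$ and
$$\mathbb P(X_i,X_j\in B(x,r))\le C\phi_x(r)^{a/(a-1)}\qquad(i\ne j,\ r\le\tau).$$

The last assumption concerns the quantity
$$
R_n(m)=\frac{n}{m\Gamma}\,\min\{\beta(m),\ m\,e^{\Gamma}\alpha(m)\}.
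$$

**(A7)** $\sum_nR_n(m_n)<\infty$ for $m_n=\lceil(n\phi/\Gamma)^{1/2}\rceil$.

**Remark 3.1 (Relation to the hypotheses of MAF).** Labels (H·) refer to MAF. We read their hypotheses uniformly in $x\in S$ and $\sigma\in[T_1,T_2]$, as a uniform theorem requires.

*(i) Small balls and kernel.* (H1) and (H6)(i) give (A1). We take the Lipschitz order in (H4) to be one, as their proof does. The lower bound in (A2) is immediate when $K(1)>0$. When $K(1)=0$, (H4) gives $K(y)\ge c(1-y)$ on $[0,1]$, so by (H6)(i),
$$\mathbb EK_x(X)\ge \frac ch\int_0^h\phi_x(r)\,dr\ge c\,\phi_x(h).$$

*(ii) Score.* (H3) asks for an odd, strictly convex $\psi$, and no such function exists. We read it as (A3) with $\psi'$ continuous and positive. This supplies the bounds used in their proof, including their display (28).

*(iii) Conditional laws.* By the symmetry in (H5)(i), $\Psi(x,\theta(x),\sigma)=0$ for every $\sigma$. By (H5)(iii) and compactness, some bounded interval has conditional probability above $2/3$ at all points near $S$. This interval contains the centre of symmetry. Hence, for $|t-\theta(x)|\le\tau$,
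$$-\partial_t\Psi(x,t,\sigma)=\sigma^{-1}\,\mathbb E[\psi'((Y-t)/\sigma)\mid X=x]\ge c,$$
which gives (A4) for $u=x$. Changing the first argument from $x$ to $u$ costs at most $Cd(x,u)^\gamma$ under (H2)(ii), and also under (H8)(ii) after an integration by parts. Alternatively, suppose that the symmetry and the $\gamma$-Hölder continuity of $\theta$ hold near $S$. Then apply the bound at $u$ and move $\theta(u)$ to $\theta(x)$, at the same cost.

*(iv) Entropy.* The terms of the series in (H9) tend to zero, so $\Gamma\ge c\log n$. The rest of (A5) follows from (H6)(ii) and (H7).

*(v) Dependence.* (H10) gives $\alpha(k)\le Ck^{-a}$ with $a>5/2$. As printed, (H10)(ii) makes the joint probability the same for all $i\ne j$. Letting $j\to\infty$ shows that it equals $\phi_x(r)^2$, so (A6) holds. Matsuoka and Torrent (2026) make a similar observation about a related hypothesis. If a supremum over $i\ne j$ was intended, the second half of (A6) is an additional restriction, of a customary kind.

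### 3.1. Uniform strong convergence results

We first prove a deviation bound with a free block length. It does not use (A7).

**Theorem 3.1.** *Assume (A1)–(A6). Let $m=m_n$ be positive integers such that*
$$
r_n:=h^\gamma+\frac1m+\frac{m\Gamma}{n\phi}\longrightarrow0 .
$$
*Then there is a constant $A$ such that, for large $n$,*
$$
\mathbb P(D_n>Ar_n)\le 2n^{-2}+A\,R_n(m).
$$

All the dependence is handled by the following lemma and one variance bound.

**Lemma 3.1.** *Let $\mathcal G$ be a family of $M$ measurable functions with $|g|\le1$. Suppose that $\operatorname{Var}\sum_{i\in I}g(Z_i)\le v_g|I|$ for every $g\in\mathcal G$ and every interval $I$ of integers. Let $1\le m\le n$ and $\lambda>0$. Outside an event of probability at most*
$$
2Me^{-\lambda}+\frac{12n}{m\lambda}\min\{\beta(m),M\alpha(m)\},
$$
*every $g\in\mathcal G$ satisfies*
$$
\sum_{i=1}^n g(Z_i)\le n\,\mathbb Eg(Z)+\frac{nv_g}{m}+6m\lambda .
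$$

**Proof.** Cut $\{1,\dots,n\}$ into at most $2n/m$ consecutive blocks $I_b$ of length $m$, the last possibly shorter. Let $\mathcal A_b$ be generated by the first $b$ blocks, and trivial for $b\le0$. Put
$$
\xi_b=\frac1{2m}\sum_{i\in I_b}\big(g(Z_i)-\mathbb Eg(Z)\big),\qquad
L_b=\mathbb E(e^{\xi_b}\mid\mathcal A_{b-2}),\qquad
\Delta_b=\max_{g\in\mathcal G}|L_b-\mathbb Ee^{\xi_b}| .
$$
Since $|\xi_b|\le1$, we have $e^{\xi_b}\le1+\xi_b+\xi_b^2$. Hence $\log L_b\le L_b-1\le\mathbb E\xi_b^2+\Delta_b$.

By successive conditioning, the product of $e^{\xi_b}/L_b$ over even $b$ has mean one, and so does the product over odd $b$. By Markov's inequality, outside an event of probability $2Me^{-\lambda}$, all $g$ satisfy
$$
\sum_b\xi_b\le2\lambda+\sum_b\log L_b\le2\lambda+\frac{nv_g}{4m^2}+\sum_b\Delta_b .
$$
When $\sum_b\Delta_b\le\lambda$, multiplication by $2m$ gives the claim. By Markov's inequality again, it remains to show that $\mathbb E\Delta_b\le6\min\{\beta(m),M\alpha(m)\}$.

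The variable $W_g=e^{\xi_b}/3$ takes values in $[0,1]$, and a whole block separates it from $\mathcal A=\mathcal A_{b-2}$. Writing $W_g=\int_0^1\mathbb 1\{W_g>s\}\,ds$, we get
$$
\mathbb E\,|\mathbb E(W_g\mid\mathcal A)-\mathbb EW_g|=2\sup_{E\in\mathcal A}\operatorname{Cov}(\mathbb 1_E,W_g)\le2\alpha(m).
$$
Summing over $g$ gives $\mathbb E\Delta_b\le6M\alpha(m)$.

For the other bound, choose an $\mathcal A$-measurable maximizer $g(\omega)$ in $\Delta_b$. Let $W(\omega,\omega')$ be $W_{g(\omega)}(\omega')$ if the corresponding difference $L_b-\mathbb Ee^{\xi_b}$ is nonnegative at $\omega$, and $1-W_{g(\omega)}(\omega')$ otherwise. Then $\mathbb E\Delta_b/3$ is the difference between the integrals of $W$ under the joint law and under the product law. Since $0\le W\le1$, this is at most $\beta(m)$. ∎

**Proof of Theorem 3.1.** Write $r=r_n$ and take $n$ large. Then $r\le1$ and $m\le n$. By (A1), $\phi\le Ch$, so (A5) gives
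$$
\frac\rho h\le C\frac\rho\phi\le C\frac{\Gamma}{n\phi}\le Cr. \tag{1}
$$
In particular $2\rho\le h$.

Taking $u=x$ and $\delta=0$ in (A4) gives $\Psi(x,\theta(x),\sigma)=0$. For nearby $x,x'\in S$, (A4) also shows that the nonincreasing function $\Psi(x',\cdot,\sigma)$ changes sign within $Cd(x,x')^\gamma$ of $\theta(x)$. Therefore
$$
|\theta(x)-\theta(x')|\le Cd(x,x')^\gamma. \tag{2}
$$

*Step 1: brackets.* Pick one point of $S$ in each ball of a minimal cover. This gives $x_1,\dots,x_N$ such that every $x\in S$ satisfies $d(x,x_k)<2\rho$ for some $k$. Pick also a $(1/m)$-net $(\sigma_j)$ of $[T_1,T_2]$ with at most $Cm$ points. Put
$$
\phi_k=\phi_{x_k}(h)\ge\phi,\qquad B_k=B(x_k,h+2\rho),\qquad U_k=B_k\setminus B(x_k,h-2\rho).
$$
By (A1) and (1), $\mathbb P(X\in U_k)\le Cr\phi_k$ and $\mathbb P(X\in B_k)\le C\phi_k$.

If $d(x,x_k)<2\rho$ and $|\sigma-\sigma_j|\le1/m$, then for all $u,y,t$,
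$$
\Big|K_x(u)\,\psi\Big(\frac{y-t}{\sigma}\Big)-K_{x_k}(u)\,\psi\Big(\frac{y-t}{\sigma_j}\Big)\Big|
\le e_k(u):=C\big(r\,\mathbb 1_{B_k}(u)+\mathbb 1_{U_k}(u)\big). \tag{3}
$$
Indeed, both terms vanish outside $B_k$, and both are bounded on $U_k$. On $B_k\setminus U_k$ the kernel changes by at most $C\rho/h\le Cr$. The score changes by at most $C/m\le Cr$, because $y\psi'(y)$ is bounded.

Let $\delta=A_1r$, where $A_1$ will be chosen below; the constants $c,C$ do not depend on it. Define
$$
g_{kj}^\pm(u,y)=\pm K_{x_k}(u)\,\psi\Big(\frac{y-\theta(x_k)\mp\delta}{\sigma_j}\Big)+e_k(u).
$$
Each such function $g$ satisfies $|g(u,y)|\le C\,\mathbb 1_{B_k}(u)$. Conditioning on $X$ and using (A4) and (A2), we get
$$
\mathbb Eg(Z)\le(Ch^\gamma-c\delta)\,\mathbb EK_{x_k}(X)+Cr\phi_k\le-(cA_1-C)\,r\phi_k. \tag{4}
$$

*Step 2: variance.* Let $p=\mathbb P(X\in B_k)$. By (A6), the inequality $p^2\le p^{a/(a-1)}$, and the standard bound $4\alpha\|g\|_\infty^2$ for covariances,
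$$
|\operatorname{Cov}(g(Z_i),g(Z_{i+l}))|\le C\min\{p^{a/(a-1)},\,l^{-a}\}\qquad(l\ge1).
$$
Splitting at $l=p^{-1/(a-1)}$ shows that the sum over $l$ is at most $Cp$. Also $\operatorname{Var}g(Z)\le Cp$. So we may take $v_g=C\phi_k$.

*Step 3: signs.* There are $M\le Cme^\Gamma$ functions $g^\pm_{kj}$. Divide them by a constant and apply Lemma 3.1 with $\lambda=\log(Mn^2)$. By (A5), $\Gamma\le\lambda\le C\Gamma$. Note also that $1/m\le r$ and $m\Gamma\le rn\phi_k$. By (4), outside an event of probability $2n^{-2}+CR_n(m)$, all these functions satisfy
$$
\sum_{i=1}^ng(Z_i)\le-(cA_1-C)\,rn\phi_k+\frac{Cn\phi_k}{m}+Cm\Gamma<0,
$$
provided that $A_1$ is a large enough constant.

Given $x\in S$ and $\sigma\in[T_1,T_2]$, choose $k$ and $j$ as in (3). Then
$$
\Lambda_n(x,\theta(x_k)+\delta,\sigma)<0<\Lambda_n(x,\theta(x_k)-\delta,\sigma).
$$
Since $\Lambda_n(x,\cdot,\sigma)$ is nonincreasing, all its zeros lie within $\delta$ of $\theta(x_k)$. By (2), $|\theta(x_k)-\theta(x)|\le Ch^\gamma$. Hence $D_n\le(A_1+C)r$. ∎

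### 3.2. Uniform strong convergence rates

The next theorem is the corrected form of Theorem 3.3 of MAF.

**Theorem 3.2.** *Assume (A1)–(A7). Suppose that, for all $n$ beyond some fixed $n_0$, almost surely $T_1\le\hat s(x)\le T_2$ for all $x\in S$. Then*
$$
\sup_{x\in S}|\hat\theta(x)-\theta(x)|=O_{a.co.}\left(h^\gamma+\sqrt{\frac{\Gamma}{n\phi}}\right).
$$
*The same holds if the probabilities that the bounds on $\hat s$ fail are summable. If the bounds hold only beyond a random $n_0$, the rate holds almost surely.*

**Proof.** For the $m_n$ of (A7) and large $n$, we have $r_n\le h^\gamma+3\sqrt{\Gamma/(n\phi)}$. Theorem 3.1 therefore gives the stated almost complete rate for $D_n$. Whenever the bounds on $\hat s$ hold, $\sup_S|\hat\theta-\theta|\le D_n$. The last assertion follows from the Borel–Cantelli lemma. ∎

**Corollary 3.1.** *Assume (A1)–(A5). For independent data, (A6) and (A7) are automatic. For dependent data satisfying (A6), condition (A7) holds in each of the following cases, where the inequalities are required for large $n$.*

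*(a) $\beta(k)\le Ck^{-b}$ and $n\phi/\Gamma\ge n^{4/(b+1)+\eta}$, for some $b,\eta>0$.*

*(b) $\alpha(k)\le Ce^{-ck}$ and $\Gamma^3=o(n\phi)$.*

*(c) $h\le n^{-s}$ and $n\phi\ge n^{s'}$, for some $s,s'>0$ with $as'>4+2/s$.*

**Proof.** The independent case is clear. In case (a), $R_n(m_n)\le Cnm_n^{-b-1}\le Cn^{-1-\eta(b+1)/2}$. In case (b), $m_n/\Gamma\to\infty$ and $\Gamma\ge c\log n$, so eventually $R_n(m_n)\le Cne^{\Gamma-cm_n}\le n^{-2}$.

In case (c), let $n'=\lceil(2/\rho)^{1/s}\rceil$, so that $h_{n'}\le\rho/2$. Points of $S$ at mutual distances at least $\rho$ are the centres of disjoint balls of radius $h_{n'}$, each of probability at least $1/n'$. A maximal set of such points gives a cover of $S$ by $\rho$-balls, so $e^\Gamma\le n'\le n^{1/s}$. Hence
$$R_n(m_n)\le Cn^{1+1/s-as'/2}(\log n)^{a/2},$$
which is summable. ∎

## 4. A counterexample to the printed statement

We now show that (A7) can neither be dropped nor be replaced by (H10)(iii). Take
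$$
\mathcal F=\mathbb R,\qquad S=[-\tfrac12,\tfrac12],\qquad K=\mathbb 1_{[0,1]},\qquad \psi=\tanh,\qquad h=n^{-6/7},
$$
and let $Z$ have the uniform law $\mu$ on $[-1,1]^2$. Then $\theta=0$, $\phi=h$ and $\Gamma\sim\log n$. The location and the scale are constant, so any Hölder order $\gamma\ge1$ is admissible. The rate claimed in MAF is of order $n^{-1/14}\sqrt{\log n}=o(n^{-5/84})$.

**Proposition 4.1.** *There is a pairwise independent sequence $(Z_i)$ with common law $\mu$ and $\alpha(k)\le\beta(k)\le Ck^{-21}$ that has the following property. For every scale estimator with values in $[T_1,T_2]$, $\sup_S|\hat\theta|\to0$ almost completely, but for some $c>0$,*
$$
\sum_n\mathbb P\big(\hat\theta(0)>c\,n^{-5/84}\big)=\infty .
$$

The hypotheses (H1), (H4)–(H7), (H9) and (29) listed in Theorem 3.3 of MAF are immediate here, and $\psi$ is as in Remark 3.1(ii). Condition (H10) holds with their parameters $a=21$ and $p=2$. Indeed, the joint probability at radius $h$ is $h^2=n^{-12/7}$, and (H10)(iii) asks that $a>16$ and that this probability lie between $Cn^{-19/11+\eta}$ and $n^{-21/19}$.

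**Proof.** We plant rare clusters of large responses near $x=0$. To keep pairs independent, we delete the low-order terms of an expansion of the type of Bahadur (1961).

*Construction.* For each sufficiently large power of two $L$, put $\nu=L^{12}$ and cut $(\nu,2\nu]$ into $\nu/L$ blocks of length $L$. All blocks and all remaining variables are mutually independent, and the remaining variables have law $\mu$. Let
$$
G=[-h_{3\nu},h_{3\nu}]\times[\tfrac12,1],\qquad q=\mu(G)\asymp L^{-72/7},\qquad w=q^{-1}\mathbb 1_G-1,\qquad \varepsilon=L^{-23}.
$$
Give each block of length $L$ the following density with respect to $\mu^{\otimes L}$, where $J$ ranges over subsets of the block:
$$
f=1+\varepsilon\sum_{|J|\ge3}\prod_{i\in J}w(z_i)=1-\varepsilon Q+\varepsilon q^{-L}\mathbb 1_{G^L},
\qquad Q=\sum_{|J|\le2}\prod_{i\in J}w(z_i).
$$
We have $\varepsilon|Q|\le2\varepsilon L^2q^{-2}\le CL^{-3/7}\le1$, so $f\ge0$. Since $\int w\,d\mu=0$, the function $f$ is a density whose two-dimensional marginals are $\mu\otimes\mu$. A block lies in $G^L$ with probability between $\varepsilon$ and $\varepsilon+2q^L\le2\varepsilon$.

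*Mixing and consistency.* Since $\int|w|\,d\mu\le2$, we have $\int|f-1|\,d\mu^{\otimes L}\le4L^{-21}$. The past up to time $j$ and the future from time $j+k$ are independent unless one block, necessarily of length $L>k$, contains both times. Replacing that block by independent variables makes them independent. It moves their joint law and each marginal law by at most $2L^{-21}$ in total variation. Thus $\beta(k)\le6k^{-21}$.

Conditions (A1)–(A6) hold. For $m=\lceil n^{1/10}\rceil$ we have $r_n\to0$ and $R_n(m)\le Cn^{-6/5}$, so Theorem 3.1 gives almost complete consistency.

*Lower bound.* Let $L$ be large and $2\nu\le n\le3\nu$. Put
$$
\kappa=\psi\Big(\frac1{4T_2}\Big),\qquad \delta=\frac{\kappa T_1L}{8nh}\asymp n^{-5/84}.
$$
For a block $I\subset(\nu,2\nu]$, let $E_I$ be the event that it lies in $G^L$. On $E_I$, this block contributes at least $\kappa L$ to $\Lambda_n(0,\delta,\sigma)$ for every $\sigma\in[T_1,T_2]$. The other observations contribute at least $-V_I$, where
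$$
V_I=\sup_{\sigma\in[T_1,T_2]}|H(\sigma)|+\frac\delta{T_1}\sum_{i\le n,\ i\notin I}K_0(X_i),\qquad
H(\sigma)=\sum_{i\le n,\ i\notin I}K_0(X_i)\,\psi(Y_i/\sigma).
$$
Both $H(\sigma)$ and $H'(\sigma)$ are sums of pairwise independent centred terms of variance at most $Ch$. Also $\sup|H|\le|H(T_1)|+\int_{T_1}^{T_2}|H'|$. Since $\sqrt{nh}=n^{1/14}=o(L)$, it follows that
$$
\mathbb EV_I\le C\sqrt{nh}+\kappa L/8\le\kappa L/4 .
$$
Hence $\mathbb P(V_I\ge\kappa L)\le1/4$. The probability that another block of $(\nu,2\nu]$ lies in $G^L$ is at most $2\varepsilon\nu/L=2/\nu\le1/4$.

Let $F_I$ be the event that neither of these two things happens. It is independent of $E_I$ and has probability at least $1/2$. The events $E_I\cap F_I$ are disjoint. On each of them $\Lambda_n(0,\delta,\sigma)>0$ for all $\sigma\in[T_1,T_2]$, so $\hat\theta(0)>\delta$. Therefore
$$
\mathbb P(\hat\theta(0)>\delta)\ge\frac\nu L\cdot\frac\varepsilon2=\frac1{2\nu}.
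$$
Each of the infinitely many disjoint ranges $2\nu\le n\le3\nu$ thus contributes at least $1/2$ to the series. ∎

The example is not stationary, which MAF allow. It refutes the almost complete rate that they state, and makes no claim about the almost sure rate. The gap in their argument concerns the polynomial remainder of the Fuk–Nagaev inequality: their Lemma 3.1(b) states it without the covering number, and its summability is never checked.

## 5. Conclusion

Under (A1)–(A7) and the stated bounds on the scale estimate, the rate $h^\gamma+\sqrt{\Gamma/(n\phi)}$ follows from the sign of finitely many bracket sums. For independent data, (A6) and (A7) cost nothing. For dependent data, our theorem falls short of the printed statement of MAF by requiring (A7), and Proposition 4.1 shows that some such change is unavoidable.

We do not claim that (A7) is the weakest possible correction. For polynomial $\beta$-mixing of order $21$ and logarithmic entropy, Corollary 3.1(a) requires $n\phi\ge n^{2/11+\eta}$, while the counterexample has $n\phi=n^{1/7}$. We leave open both this gap and the question of how far the factor $e^\Gamma$ in $R_n$ can be reduced under strong mixing alone.
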